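\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\boldsymbol{\ell}}

\begin{document}
\title{Linear Random Codes Are Asymptotically Optimal for the $q$-ary Erasure Channel over a Range of Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long block codes are studied over a memoryless erasure channel with fixed alphabet size $q$ and erasure probability $\pi$. Linear random codes are known to have the best error exponent above the critical rate. We determine the minimum error probability over all codes, linear or not, up to a factor $1+o(1)$ in two cases, and prove that linear random codes attain it. In the first, $q\ge13$ is a prime power and the normalized rate lies between the critical rate and an explicit threshold, which tends to $(1-\pi)/(1+\pi)$ as $q$ grows. In the second, $q$ is any prime power and the rate is critical or lies in a short explicit interval below the critical rate. There, codes with independent codewords lose a factor of $q/2$. At the rates near capacity left out by the first case, linear random codes are asymptotically within a factor $1+O(q^{-2})$ of the optimum.
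\end{abstract}

\section{Introduction}
\label{sec:intro}
A packet network is commonly modeled as an erasure channel whose symbols are whole packets. The packet format fixes the alphabet size $q$, while the block length $N$ is a design choice. This work asks how small the error probability of a code with $q^K$ codewords can be when $q$ is fixed, $N$ grows, and $K/N$ tends to a normalized rate $r$.

Fashandi, Oveis Gharan and Khandani~\cite{FOK} proved that no code has a smaller error probability than a \textit{Maximum Distance Separable} (MDS) code of the same size. They deduced that both random codes and linear random codes are within a polynomial factor of the optimum above the critical rate. Their lower bound, which we call the MDS bound, holds even when no MDS code exists. Versions of it also appear in~\cite{PPV,LPC,VGV}. Altu\u{g} and Wagner~\cite{AW} determined the minimum error probability of symmetric channels, including this one, up to a constant factor between the critical rate and capacity. For particular ensembles, exact formulas and asymptotics are available~\cite{Honda,ShenFu,Chan}, but these do not exclude better codes.

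Sharper optimality results concern restricted settings. Lin, Moser and Chen~\cite{LMC} found the best binary erasure codes with at most four codewords, and gave small nonlinear codes that beat all linear ones. Kong et al.~\cite{Kong} proved that the simplex code minimizes the expected number of random reads needed for decoding, among linear codes of its size. For the binary symmetric channel, Barg and McGregor~\cite{BM} showed that the random coding exponent stays tight on an interval below the critical rate when the crossover probability is at least $0.046$. Burnashev~\cite{Bur} enlarged that region. These last two results concern the exponent only.

In this work, the minimum error probability is found up to a factor $1+o(1)$, and linear random codes are shown to attain it, in two ranges of rates. Let $\pi$ be the erasure probability and $r_c=\frac{1-\pi}{1-\pi+\pi q}$ the normalized critical rate. For prime powers $q\ge13$, the first range is
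\begin{equation}
r_c<r\le r^{+}=\frac{1-\pi}{1-\pi+\pi\omega_q},\qquad
\omega_q=2\Big(\frac{q}{q-1}\Big)^2\,\frac{\sqrt q-1}{\sqrt q-3}.
\label{eq:rplus}
\end{equation}
For every prime power $q$, the second range is
\begin{equation}
r^{-}=\max\Big\{\frac{r_c}{2},\;r_c-\frac{10^{-6}(1-r_c)}{q\log q}\Big\}<r\le r_c .
\label{eq:rminus}
\end{equation}
In the example of~\cite{FOK} with $q=1024$ and $\pi=0.015$, the normalized capacity is $0.985$, and~\eqref{eq:rplus} includes all rates from $0.061$ to $0.968$. The result rests on two new lower bounds for arbitrary codes. The first also shows that the MDS bound is not asymptotically attainable at any rate strictly between $r_c$ and capacity.

Section~\ref{sec:model} sets up the notation, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:compare} compares them with the performance of random and linear random codes and contains the main result, Theorem~I. Section~\ref{sec:conc} lists the cases that remain open.

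\section{Erasure Channel Model}
\label{sec:model}
Fix an integer $q\ge2$ and $0<\pi<1$. Each symbol is erased independently with probability $\pi$. An $[N,K]$ code $\mathcal C$ is a list of $q^K$ equiprobable $q$-ary words of length $N$. It need not be linear, and repeated words count as different members of the list. Its average error probability under maximum likelihood decoding is $P_E^{\mathcal C}$, and $P_E^{\star}$ is the minimum over all $[N,K]$ codes. Logarithms are natural, $x_+=\max\{x,0\}$, and $w=1-1/q$.

Given the set of received positions, the words that agree on those positions form a \textit{bin}. The \textit{loss} of a list is its number of words minus its number of bins, that is, the sum of $\ell-1$ over the bin sizes $\ell$. Deleting words cannot increase the loss. If a list is divided into sublists, its loss is at least the sum of their losses.

The decoder recovers exactly one word from each bin. Let $q^Kp_{\mathcal C}(m)$ be the expected loss when a uniformly random set of $m$ positions is received. Then
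\begin{equation}
P_E^{\mathcal C}=\sum_{m=0}^N P_m\,p_{\mathcal C}(m),\qquad P_m=\binom Nm(1-\pi)^m\pi^{N-m}.
\label{eq:PE}
\end{equation}
There are at most $q^m$ bins, so $p_{\mathcal C}(m)\ge(1-q^{m-K})_+$. Substituting this in~\eqref{eq:PE} gives the MDS bound of~\cite{FOK}, denoted by $P_E^{M\!DS}$.

Unless stated otherwise, $N\to\infty$ with $K/N\to r\in(0,1-\pi)$, and $a\sim b$ means $a/b\to1$. It is convenient to describe the rate by
\[
\omega=\frac{(1-\pi)(1-r)}{\pi r}>1 .
\]
Thus $r>r_c$ means $\omega<q$, and~\eqref{eq:rplus} means $\omega_q\le\omega<q$. This range is nonempty for $q\ge13$, since $\omega_q$ decreases from $\omega_{13}<10.2$ to $2$. Let $\hat\omega=P_{K+1}/P_K$. For every fixed integer $j$, and by log-concavity for every $m$,
\begin{equation}
P_{K+j}/P_K\to\omega^j,\qquad P_m\le P_K\,\hat\omega^{\,m-K}.
\label{eq:ratio}
\end{equation}
Dominated convergence gives $P_E^{M\!DS}\sim\Phi_0(\omega)P_K$, where $\Phi_0(\omega)=\sum_{i\ge1}\omega^{-i}(1-q^{-i})$.

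\section{Lower Bounds beyond the MDS Bound}
\label{sec:lower}
Nothing in this section requires $q$ to be a prime power.

\subsection{A Potential Bound above the Critical Rate}
Reveal the positions one at a time in random order. Each new symbol splits a bin into at most $q$ parts. The MDS bound allows every split to be even. In a long code, however, almost every pair of words still sharing a bin agrees at the next position with probability at least about $1/q$, and this forces uneven splits. We measure their cost by a dynamic programming argument.

\textbf{Definition I.} A \textit{split} of $L$ is a vector $\bl=(\ell_1,\dots,\ell_q)$ of nonnegative reals with sum $L$. Let $1<\omega<q$. A \textit{potential} is a convex function $F:[0,\infty)\to\mathbb R$, with $F(0)=F(1)=0$ and $F(L)=O(L^2)$ as $L\to\infty$, such that
\begin{equation}
F(L)\le L-1+\omega\,\E\sum_a F(\ell_a)
\label{eq:pot}
\end{equation}
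for every integer $L\ge2$ and every random split of $L$ into integers satisfying
\begin{equation}
\E\sum_a\ell_a(\ell_a-1)\ge L(L-1)/q.
\label{eq:pairs}
\end{equation}

\textbf{Proposition I.} Let $r_c<r<1-\pi$, and let $F$ be a potential for the corresponding $\omega$. For every integer $s\ge1$,
\[
\liminf\frac{P_E^\star}{P_K}\ge\frac{F(q^s)}{(q\omega)^s}+\sum_{i>s}\omega^{-i}(1-q^{-i}).
\]

\textbf{Proof.} There is a constant $A$ with $0\le F(L)\le AL(L-1)$ for all integers $L\ge0$. Suppose that a random split falls short of~\eqref{eq:pairs} by at most $\delta$. Replacing it by $(L,0,\dots,0)$ with probability $\delta/(wL(L-1)+\delta)$ restores~\eqref{eq:pairs}. Since $w\ge1/2$, the original split satisfies
\begin{equation}
F(L)\le L-1+\omega\,\E\sum_aF(\ell_a)+2\omega A\delta.
\label{eq:robust}
\end{equation}
This also holds trivially for $L=1$.

We may assume that the lower limit is finite. Take optimal codes along a subsequence that attains it and on which $p_{\mathcal C}(K+j)$ has a limit $p_j$ for every integer $j$. By~\eqref{eq:ratio} and Fatou's lemma, the lower limit is at least $\sum_j\omega^jp_j$. In particular, $\omega^jp_j\to0$ as $j\to\infty$. Since $p_{-i}\ge1-q^{-i}$, it suffices to prove
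\begin{equation}
\sum_{j\ge-s}\omega^jp_j\ge F(q^s)/(q\omega)^s.
\label{eq:goal}
\end{equation}

Fix an integer $t>s$, and put $M=q^t\lceil\sqrt t\,\rceil$ and $\lambda=1+t^{-1/2}$. After $K-t$ positions have been revealed, cut each bin into as few \textit{groups} of at most $M$ words as possible. The number of groups is at most $q^{K-t}+q^K/M\le\lambda q^{K-t}$. For $j\ge-t$, the first $K+j$ positions divide the groups into \textit{cells}. Define
\[
\Psi_j=q^{-K}\,\E\sum_{\text{cells}}F(\text{size of the cell}).
\]
The cells refine the bins, so the expected sum of $(\text{size}-1)$ over the cells is at most $q^Kp_{\mathcal C}(K+j)$. At $j=-s$ there are at most $\lambda q^{K-s}$ cells. Jensen's inequality with $F(0)=0$, and the bound $F(L)\le AM(L-1)$ for $1\le L\le M$, now give
\begin{equation}
\Psi_{-s}\ge\lambda q^{-s}F(q^s/\lambda),\qquad \Psi_j\le AM\,p_{\mathcal C}(K+j).
\label{eq:ends}
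\end{equation}

Fix $j\ge-s$, and put $i=t+j$ and $n=N-K+t$. Consider two members of a group that agree on a fraction $\theta$ of the $n$ positions not used to form the groups. They share a cell after $i$ more positions with probability at most $\theta^i$. Given any history in which they do, they agree at the next position with probability $\frac{\theta n-i}{n-i}\ge\theta-\frac{i}{n-i}$. Their expected contribution to the shortfall in~\eqref{eq:pairs} is therefore at most
\[
\theta^i\Big(\frac1q-\theta\Big)_++\frac{i}{n-i}\le\frac{q^{-i-1}}{i+1}+\frac{i}{n-i}.
\]
There are at most $q^KM$ ordered pairs within groups. Summing~\eqref{eq:robust} over the cells gives
\[
\Psi_j\le p_{\mathcal C}(K+j)+\omega\Psi_{j+1}+\frac{2\omega A\lceil\sqrt t\,\rceil}{t-s}\,q^{-j-1}+o(1).
\]
Multiply by $\omega^j$, sum over $-s\le j<J$, use~\eqref{eq:ends}, and let $N\to\infty$:
\[
\frac{\lambda F(q^s/\lambda)}{(q\omega)^s}\le\sum_{j\ge-s}\omega^jp_j+AM\omega^Jp_J+\frac{2\omega A\lceil\sqrt t\,\rceil}{q(t-s)}\sum_{j\ge-s}\Big(\frac\omega q\Big)^j .
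\]
The last series converges because $\omega<q$. Letting $J\to\infty$ and then $t\to\infty$ proves~\eqref{eq:goal}.~$\blacksquare$

\subsection{A Potential That Matches Linear Codes}
For $1<\omega<q$, define $\varphi_0=0$ and
\begin{equation}
\varphi_t=1-q^{-t}+\omega\big[q^{-t}\varphi_t+(1-q^{-t})\varphi_{t-1}\big],\qquad t\ge1.
\label{eq:phi}
\end{equation}
Section~\ref{sec:compare} shows that $\varphi_t$ is a weighted sum of the error probabilities of a $t$-dimensional linear random code. The recursion reads $\varphi_t=\frac{q^t-1}{q^t-\omega}(1+\omega\varphi_{t-1})$. Hence $\varphi_t/\omega^t$ increases to
\begin{equation}
\Phi(\omega)=\sum_{s=1}^{\infty}\omega^{-s}\prod_{i=s}^{\infty}\frac{q^i-1}{q^i-\omega},
\label{eq:Phi}
\end{equation}
which is finite and continuous on $(1,q)$. The bin sizes of a linear code are powers of $q$. To handle nonlinear codes, we have to extend the values $q^t\varphi_t$ to all sizes.

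\textbf{Proposition II.} If $q\ge13$ and $\omega_q\le\omega<q$, there is a potential with $F(q^t)=q^t\varphi_t$ for all $t\ge0$.

\textbf{Proof.} \textit{Step 1: auxiliary sequences.} For $t\ge1$, let
\[
B_t=\frac{\varphi_t-\varphi_{t-1}}{wq^t},\qquad d_t=q^t(B_t-B_{t+1}),
\]
and put $d_0=0$. Then $B_1=1/(q-\omega)$, and~\eqref{eq:phi} becomes
\begin{equation}
\varphi_t=1-q^{-t}+\omega\varphi_{t-1}+\omega wB_t.
\label{eq:R1}
\end{equation}
Subtracting consecutive instances of~\eqref{eq:R1} gives
\begin{equation}
qB_{t+1}-\omega B_t=q^{-2t}(1-\omega d_t).
\label{eq:R2}
\end{equation}
Using~\eqref{eq:R2} at $t$ and at $t-1$, we obtain
\[
(q-\omega)B_t=q^{1-t}d_t+q^{-2t}(1-\omega d_t)=\omega q^{1-t}(1-q^{1-t})d_{t-1}+q^{2-2t},
\]
where the last expression is also correct for $t=1$. Therefore
\begin{equation}
(1-\omega q^{-t-1})d_t=\omega(1-q^{1-t})d_{t-1}+q^{1-t}(1-q^{-2}).
\label{eq:d}
\end{equation}
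It follows that $d_t>0$ for $t\ge1$, and that $B_t$ is positive and decreasing. For $t\ge2$ we have
\begin{equation}
\omega w\,d_{t-1}\le d_t\le\omega d_{t-1}.
\label{eq:dratio}
\end{equation}
The left inequality is immediate from~\eqref{eq:d}, and it shows that $d_t$ increases. The right one holds because~\eqref{eq:d} gives
$(1-\omega q^{-t-1})(\omega d_{t-1}-d_t)=q^{-t-1}(q^2-\omega)(\omega d_{t-1}-d_1)\ge0$.

Next, put $g_0=0$ and, for $t\ge1$,
\[
\eta_t=1-2\sum_{i=1}^{t-1}q^{-i/2},\qquad g_t=w\eta_td_t.
\]
Let $\gamma=w\frac{\sqrt q-3}{\sqrt q-1}\in(0,1)$ and $\rho=\omega w$. Then $g_t\ge\gamma d_t$, and the hypothesis $\omega\ge\omega_q$ says that $\gamma\rho\ge2$. Thus $\gamma(\rho^2-1)\ge2\rho-1$. By~\eqref{eq:dratio}, for $t\ge2$,
\begin{equation}
g_t+g_{t-1}\ge\gamma(\rho+1)d_{t-1}\ge\Big(1+\frac{\rho}{\rho-1}\Big)d_{t-1}\ge d_{t-1}+\sum_{i<t}d_i.
\label{eq:g}
\end{equation}
The inequality between the outer terms is trivial for $t=1$.

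\textit{Step 2: the function.} Let $Q_t(\ell)=\ell\,[\varphi_t+B_t(\ell-q^t)]$. This quadratic takes the required values at $0$, $q^{t-1}$ and $q^t$, and
\begin{equation}
Q_1(\ell)=B_1\ell(\ell-1),\qquad Q_{t+1}(\ell)-Q_t(\ell)=q^{-t}d_t\,\ell(q^t-\ell).
\label{eq:Q}
\end{equation}
Define $F=Q_1$ on $[0,1]$ and, for $t\ge1$,
\[
F(\ell)=Q_t(\ell)+g_t\,\frac{(\ell-q^{t-1})(q^t-\ell)}{q^t-q^{t-1}}\qquad\text{on }[q^{t-1},q^t].
\]
On this interval, the coefficient of $\ell^2$ is $\kappa_t=B_t-\eta_td_tq^{-t}\ge B_{t+1}>0$. The derivative of $F$ jumps at $q^{t-1}$ by $g_t+g_{t-1}-d_{t-1}$, which is nonnegative by~\eqref{eq:g}. So $F$ is convex. On $[q^{t-1},q^t]$, convexity gives $0\le F(L)\le L\varphi_t\le L\Phi(\omega)q^t$, so $F(L)=O(L^2)$.

For a split $\bl$ of $L$, put
\[
V(\bl)=\sum_a(\ell_a-L/q)^2,\qquad G_t=F-Q_t,\qquad J_t(\bl)=\sum_aG_t(\ell_a)-qG_t(L/q).
\]
For every $t\ge1$ we have the identity
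\begin{equation}
\sum_aF(\ell_a)=qF(L/q)+B_tV(\bl)+J_t(\bl).
\label{eq:J}
\end{equation}
In the remaining steps, $L_0=q^{t-1}$.

\textit{Step 3: $J_t(\bl)\ge0$ whenever $L\le q^t$.} Put $\alpha=\sum_{i<t}d_i$ and $\beta=d_{t-1}-g_{t-1}$. Then $\alpha\ge\beta\ge0$, and $g_t\ge\alpha+\beta$ by~\eqref{eq:g}. On $[0,L_0]$, the function $G_t$ is convex, because every piece of $F$ there has leading coefficient at least $B_t$. It vanishes at both ends, where by~\eqref{eq:Q} its one-sided derivatives are $-\alpha$ and $\beta$. Hence
\[
G_t(\ell)\ge-\min\{\alpha\ell,\ \beta(L_0-\ell)\}\qquad\text{on }[0,L_0].
\]
On $[L_0,q^t]$, the inequality $g_t\ge\alpha+\beta$ bounds $G_t(\ell)$ below by a convex combination of $\alpha(q^t-\ell)$ and $\beta(\ell-L_0)$. Hence
\[
G_t(\ell)\ge\min\{\alpha(q^t-\ell),\ \beta(\ell-L_0)\}\ge0\qquad\text{on }[L_0,q^t].
\]

First let $L=q^t$, so that $J_t=\sum_aG_t(\ell_a)$. Call a part \textit{large} if it exceeds $L_0$. If every large part satisfies $G_t(\ell_a)\ge\beta(\ell_a-L_0)$, then all parts do, and summing gives $J_t\ge0$. Otherwise, some large part satisfies $G_t(\ell_a)\ge\alpha(q^t-\ell_a)$. Each other part $\ell$ contributes at least $-\alpha\ell$, and these parts sum to $q^t-\ell_a$. So again $J_t\ge0$.

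For $L<q^t$, replace each $\ell_a$ by $\max\{\ell_a,c\}$, and raise $c$ from $0$ until the sum $L(c)$ reaches $q^t$. Apart from finitely many values of $c$,
\begin{equation}
\frac{dJ_t}{dc}=n(c)\big[G_t'(c)-G_t'(L(c)/q)\big],
\label{eq:fill}
\end{equation}
where $n(c)$ is the number of parts equal to $c$. Since $c\le L(c)/q\le L_0$, this derivative is nonpositive. The final value of $J_t$ is nonnegative, and therefore so is the initial one.

\textit{Step 4: a stronger bound just above $L_0$.} Let $t\ge2$, $b=B_{t-1}-B_t=d_{t-1}/L_0$, and $L=L_0+x$ with $0\le x\le\sqrt{L_0}$. We claim that
\begin{equation}
J_t(\bl)\ge b\,\big(\sqrt{V(\bl)}-x\sqrt w\,\big)_+^2 .
\label{eq:near}
\end{equation}
Replace each $\ell_a$ by $\min\{\ell_a,c\}$, and lower $c$ from $\max_a\ell_a$ until a split $\bl'$ of $L_0$ is reached. Formula~\eqref{eq:fill} applies again, now with $L(c)/q\le\min\{c,L_0\}$. The derivative is nonnegative. For $c<L_0$ this follows from convexity. For $L_0<c\le L_0+\sqrt{L_0}$ it follows from
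\[
G_t'(c)=g_t\Big(1-\frac{2(c-L_0)}{(q-1)L_0}\Big)\ge\frac{g_t}2\ge\beta\ge G_t'(L(c)/q).
\]
By~\eqref{eq:J} and Step 3,
\[
J_t(\bl)\ge J_t(\bl')=J_{t-1}(\bl')+bV(\bl')\ge bV(\bl').
\]
The function $\sqrt V$ is a seminorm, and $V(\bl-\bl')\le wx^2$ because $\bl-\bl'$ is a split of $x$. The triangle inequality proves~\eqref{eq:near}.

\textit{Step 5: verification of~\eqref{eq:pot}.} Since $(\ell-1)_+\ge\ell(\ell-1)/L$ for $0\le\ell\le L$, condition~\eqref{eq:pairs} implies
\begin{equation}
\E\sum_a(\ell_a-1)_+\ge(L-1)/q.
\label{eq:simple}
\end{equation}
At the integers in $[0,q]$, we have $F(\ell)=\kappa_1\ell(\ell-1)+(g_1/w)(\ell-1)_+$. For $2\le L\le q$, it follows that $\E\sum_aF(\ell_a)\ge F(L)/q$. Also $F(L)\le qB_1(L-1)=(L-1)/(1-\omega/q)$. These two bounds give~\eqref{eq:pot}.

Now let $t\ge2$ and $L=L_0+x\le q^t$, with $x$ a positive integer. Condition~\eqref{eq:pairs} is equivalent to $\E V\ge wL$. By~\eqref{eq:J}, it suffices to prove $H(L)+\omega\E J_t\ge0$, where
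\[
H(L)=L-1+\omega qF(L/q)+\omega wB_tL-F(L).
\]
On $[L_0,q^t]$, $H$ is a quadratic with leading coefficient $-\Delta$, where $\Delta=\kappa_t-\omega\kappa_{t-1}/q$. By~\eqref{eq:R1}, $H(q^t)=0$ and $H(L_0)=-\omega wbL_0$. Therefore
\[
H(L)=(1-L/q^t)\,(q^t\Delta x-\omega bL_0).
\]
Moreover,
\begin{align*}
q^t\Delta&\stackrel{(a)}{=}\frac{1-\omega d_{t-1}}{L_0}+\omega\eta_{t-1}d_{t-1}-\eta_td_t\\
&\stackrel{(b)}{\ge}\omega d_{t-1}\Big(\eta_{t-1}-\eta_t-\frac1{L_0}\Big)=\omega b\,(2\sqrt{L_0}-1),
\end{align*}
where $(a)$ uses~\eqref{eq:R2} and $(b)$ uses~\eqref{eq:dratio}. Put $y=L_0-(2\sqrt{L_0}-1)x$. Since $0\le1-L/q^t\le w$, we have shown that $H(L)\ge-\omega wb\,y_+$.

If $y\le0$, Step 3 finishes the proof. If $y>0$, then $x<\sqrt{L_0}$, so~\eqref{eq:near} applies. Its right side is convex and nondecreasing in $V$, and $\E V\ge wL_0$. Jensen's inequality and $x^2\ge x$ give
\[
\E J_t\ge wb\,(\sqrt{L_0}-x)^2\ge wb\,y .
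\]
Thus $H(L)+\omega\E J_t\ge0$ in this case too.~$\blacksquare$

\subsection{A Bound for Many Surplus Symbols}
At and below the critical rate, most errors of a linear random code occur when far more than $K$ symbols are received. For such events the MDS bound gives only $p_{\mathcal C}(m)\ge0$. We prove a sharp bound first for small lists, and then extend it to all codes.

\textbf{Lemma I.} Let $\delta=10^{-4}/\log q$. Suppose that $\mu=qm/n\le\delta/32$ and $e^{m/200}\le L\le e^{m/50}$. Then every list of $L$ words of length $n$ has expected loss at least $(1-o(1))L^2q^{-m-1}$ on a uniformly random set of $m$ positions. Here and in the proof, $o(1)$ refers to $m\to\infty$ with $q$ fixed, uniformly in everything else.

The count of confusable pairs in Step 2 below is a linear programming bound built on Sidelnikov's inequality~\cite{Sid}. Bounds on this count were studied by Ashikhmin and Barg~\cite{AB}, and Cohn and de Courcy-Ireland~\cite{CdC} proved a Euclidean analogue with precision $1+o(1)$. Step 3 uses the classical counting arguments of Johnson and Plotkin to turn the count into an error probability.

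\textbf{Proof.} Two words that agree in $a$ positions share a bin with probability
\[
f(a)=\prod_{l=0}^{m-1}\frac{a-l}{n-l}.
\]

\textit{Step 1: removing close pairs.} Call a word \textit{crowded} if it agrees with another member of the list in more than $17n/(16q)$ positions. A crowded word shares its bin with probability at least $q^{-m}(17/16-\mu)^m\ge q^{-m}e^{m/20}$. The loss is at least half the number of words that share their bins. If at least $Le^{-m/50}$ words are crowded, the expected loss is thus at least $\frac12Le^{3m/100}q^{-m}\ge L^2q^{-m-1}$, as required. Otherwise, delete the crowded words. This changes $L$ by a factor $1-o(1)$, and all remaining pairs have $a\le17n/(16q)$.

\textit{Step 2: counting pairs.} Let $a(x,y)$ be the number of agreements of $x$ and $y$. Let $U=\sum_{x\ne y}f(a(x,y))$, the expected number of ordered pairs that share a bin. We show that
\begin{equation}
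U\ge(1-o(1))L^2q^{-m}.
\label{eq:U}
\end{equation}
Put $u=a-n/q$. Then $u(x,y)=\langle v_x,v_y\rangle$, where $v_x$ has the coordinates $\mathbf 1\{x_l=c\}-1/q$, indexed by positions $l$ and letters $c$. Write $\E_0$ for expectation over independent uniform words $X,Y$, and let $z_i=\E_0v_X^{\otimes i}$. For every $x$, we have $\langle v_x^{\otimes i},z_i\rangle=\|z_i\|^2=\E_0u^i$. Expanding $\|\sum_x(v_x^{\otimes i}-z_i)\|^2\ge0$ gives Sidelnikov's inequality
\begin{equation}
\sum_{x,y}u(x,y)^i\ge L^2\,\E_0u^i\ge0.
\label{eq:sid}
\end{equation}

Expand $f=f_0\sum_i\sigma_iu^i$, where $0<f_0=f(n/q)\le q^{-m}$. Here $\sigma_i$ is the $i$'th elementary symmetric function of the numbers $1/(n/q-l)$, $0\le l<m$, all of which lie in $[q/n,2q/n]$. Hence
\begin{equation}
\sigma_i\le(2\mu)^i/i!,\qquad (i+1)\sigma_{i+1}\ge(m-i)\sigma_i\,q/n.
\label{eq:sigma}
\end{equation}
Let $k$ be the odd integer in $[\delta m,\delta m+2)$, so that $k\le m/3$ for large $m$. Set $h=f_0\sum_{i\le k}\sigma_iu^i$.

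We claim that $h(a)\le f(a)$ at every integer $0\le a\le n$. For $a\ge m$ this follows from Taylor's theorem, since $k+1$ is even and all derivatives of $f$ are nonnegative on $[m-1,\infty)$. For $a<m$ we have $f(a)=0$ and $u\le-n/(2q)$. By~\eqref{eq:sigma}, the terms of $h$ then alternate in sign and are nondecreasing in absolute value. Pairing consecutive terms gives $h(a)\le0$.

The claim and~\eqref{eq:sid} give $U\ge L^2\E_0h-Lh(n)$. We have $\E_0f=q^{-m}$, and $\E_0e^{su}\le e^{ns^2/q}$ for $0\le s\le1$. Since all moments of $u$ are nonnegative,
\[
q^m\,\E_0(f-h)\le\sum_{i>k}\frac{(2\mu)^i}{i!}\E_0u^i\le2^{-k}\E_0e^{4\mu u}\le2^{-\delta m}e^{16\mu m}=o(1).
\]
Also, since $\delta\log(2eq/\delta)<1/500$ for all $q\ge2$,
\[
q^mh(n)\le\sum_{i\le k}\frac{(2qm)^i}{i!}\le\Big(\frac{2eqm}{k}\Big)^k=O(e^{m/500})=o(L).
\]
This proves~\eqref{eq:U}.

\textit{Step 3: bins with more than $q$ words hold few pairs.} Fix $x\ne y$, and let $S$ be the set of positions where they agree. Suppose that $|S|\ge n/(2q)$. For a word $z$ of the list, let $\theta(z)$ be the fraction of $S$ on which $z$ agrees with $x$. Let $\nu$ be the number of words with $\theta(z)\ge7/8$. Apply the Cauchy--Schwarz inequality to the sum of their vectors $v_z$ and the restriction of $v_x$ to $S$. By Step 1,
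\[
\big(\tfrac38\nu|S|\big)^2\le|S|\Big(\nu n+\frac{\nu^2n}{16q}\Big),
\]
which gives $\nu\le128q$.

Put $\tau=1/(2q^3)$. Call a pair $(x,y)$ that shares a bin \textit{bad} if $|S|<n/(2q)$, or if the bin contains a word with $\theta(z)\le1-\tau$. Given that $x$ and $y$ share a bin, the received positions form a uniform $m$-subset of $S$. So $z$ lies in that bin with probability at most $\theta(z)^m$. By~\eqref{eq:U} and $L\le e^{m/50}$, the expected number of bad pairs is at most
\[
L^2(2q)^{-m}+U\big[128q(1-\tau)^m+L(7/8)^m\big]=o(U).
\]

In a bin with more than $128q$ words, every pair is bad. We claim that every bin with more than $q$ words contains at least one bad pair. Take $q+1$ of its words. Let $(x,y)$ be a pair among them with the largest number $a$ of agreements, and let $a_0$ count the positions where all $q+1$ agree. At every other position some two of them agree. Therefore
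\[
\binom{q+1}2(a-a_0)\ge n-a_0\ge\frac{15n}{32},\qquad\text{so}\qquad a-a_0\ge\frac{5n}{8q^2}.
\]
If $(x,y)$ were not bad, we would have $a-a_0\le(q-1)\tau a<n/(2q^2)$. This contradiction proves the claim.

The expected number of ordered pairs in bins with more than $q$ words is thus at most $(128q)^2o(U)=o(U)$. A bin of size $\ell\le q$ contributes $\ell-1\ge\ell(\ell-1)/q$ to the loss. The expected loss is therefore at least $(1-o(1))U/q$, and~\eqref{eq:U} completes the proof.~$\blacksquare$

\textbf{Proposition III.} There is a sequence $\epsilon_j\to0$, depending only on $q$, such that every $[N,K]$ code satisfies
\[
p_{\mathcal C}(K+j)\ge(1-\epsilon_j)\,q^{-j-1}\qquad\text{for }1\le j\le\min\Big\{K,\ \frac{10^{-6}(N-K)}{q\log q}\Big\}.
\]

\textbf{Proof.} It suffices to treat large $j$. We divide the block into two parts, as in the straight-line bound of Shannon, Gallager and Berlekamp~\cite{SGB}. Put $t=\lceil j/(100\log q)\rceil\le j$, $m=t+j$ and $n=N-K+t$. Reveal $K-t$ random positions. Each of the at most $q^{K-t}$ bins is a list of words on the other $n$ positions, of which $m$ are still to be revealed.

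We have $qm/n\le2qj/(N-K)\le\delta/32$. For large $j$, Lemma~I therefore applies to every size $L\in[q^t/2,4q^t]$. Consequently, with a suitable $\epsilon_j\to0$, a bin of any size $L$ has expected loss at least
\[
(1-\epsilon_j)\,q^{-m-1}(2q^tL-q^{2t}).
\]
Indeed, the bound is trivial for $L<q^t/2$. For $q^t/2\le L\le4q^t$, use $L^2\ge2q^tL-q^{2t}$. A larger bin can be divided into sublists with sizes in $[2q^t,4q^t]$, and the squares of these sizes sum to at least $2q^tL$. Summing over the bins gives expected loss at least $(1-\epsilon_j)q^{K+t-m-1}=(1-\epsilon_j)q^{K-j-1}$.~$\blacksquare$

\section{Error Probabilities of Optimal, Random, and Linear Random Codes}
\label{sec:compare}

\subsection{Linear Random Codes}
Let $q$ be a prime power. A linear random code has a $K\times N$ generator matrix with independent uniform entries in $\mathbb F_q$. Write $P_E^{lin}$ and $p_{lin}(m)$ for the ensemble averages. The following rank calculations are standard; see, e.g.,~\cite{LPC,ShenFu}.

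Let $D_m$ be $K$ minus the rank of the first $m$ columns in an infinite sequence of independent uniform columns. All bins have size $q^{D_m}$, so $p_{lin}(m)=\E[1-q^{-D_m}]$. We have $1-q^{-D}\le(q^D-1)/q$ for integers $D\ge0$, and $\E[q^{D_m}-1]\le q^{K-m}$. For $m<K$, the same argument applies to the transposed matrix. Together these give
\begin{equation}
p_{lin}(K+j)\le\begin{cases}q^{-j-1},&j\ge0,\\ 1-q^j+q^{2j-1},&j<0.\end{cases}
\label{eq:lin}
\end{equation}

The sequence $D_m$ is a Markov chain. From state $t$, it stays with probability $q^{-t}$ and otherwise moves to $t-1$. For $1<\omega<q$, the sum $\sum_{m\ge0}\omega^m\E[1-q^{-D_m}]$ is finite by~\eqref{eq:lin}. Conditioning on the first step shows that, as a function of the initial state, this sum satisfies~\eqref{eq:phi}. It therefore equals $\varphi_K$. Using this with $\hat\omega$ in place of $\omega$, together with~\eqref{eq:ratio}, we obtain for large $N$
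\begin{equation}
P_E^{lin}\le\Phi(\hat\omega)P_K\sim\Phi(\omega)P_K\qquad\text{if }r_c<r<1-\pi.
\label{eq:linup}
\end{equation}

\subsection{Asymptotic Optimality of Linear Random Coding}

\textbf{Theorem I.} Fix a prime power $q$ and $0<\pi<1$, and let $N\to\infty$ with $K/N\to r$. Let $r^+$, $r^-$ and $\Phi$ be given by~\eqref{eq:rplus}, \eqref{eq:rminus} and~\eqref{eq:Phi}.
\begin{enumerate}
\item If $q\ge13$ and $r_c<r\le r^+$, then
\[
P_E^\star\sim P_E^{lin}\sim\Phi\Big(\frac{(1-\pi)(1-r)}{\pi r}\Big)\binom NK(1-\pi)^K\pi^{N-K}.
\]
\item If $r^-<r\le r_c$, then
\[
P_E^\star\sim P_E^{lin}\sim\sum_{m=K}^NP_m\,q^{K-m-1}.
\]
For $r^-<r<r_c$, this is asymptotic to $q^{K-1}\big(\pi+\frac{1-\pi}q\big)^N$.
\end{enumerate}

\textbf{Proof.} We always have $P_E^\star\le P_E^{lin}$. In part 1, Propositions~I and~II give $\liminf P_E^\star/P_K\ge\varphi_s/\omega^s$ for every $s$. Let $s\to\infty$ and compare with~\eqref{eq:linup}.

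For part 2, put
\[
T_m=P_mq^{K-m-1}=q^{K-1}\Big(\pi+\frac{1-\pi}q\Big)^N\binom Nmr_c^m(1-r_c)^{N-m},\qquad T=\sum_{m\ge K}T_m.
\]
Because $r>r^-$, there is an $\epsilon>0$ such that Proposition~III applies to all $m=K+j$ with $K<m\le(r_c+\epsilon)N$ once $N$ is large. Because $r\le r_c$, the binomial distribution above gives mass $e^{-o(N)}$ to $\{m\ge K\}$. It gives exponentially small mass to $\{m>(r_c+\epsilon)N\}$, so those terms contribute $o(T)$. For each fixed $j\ge0$, we have $T_{K+j+1}/T_{K+j}\to\omega/q\ge1$, so any fixed number of initial terms also contributes $o(T)$. Proposition~III now gives $P_E^\star\ge(1-o(1))T$.

In the other direction, \eqref{eq:lin} and~\eqref{eq:ratio} give
\[
P_E^{lin}\le T+\sum_{m<K}P_m=T+O(T_K)=(1+o(1))T.
\]
Finally, if $r<r_c$, the binomial mass of $\{m\ge K\}$ tends to $1$.~$\blacksquare$

\textbf{Remark I.} In both parts, the ratio $P_E^{\mathcal C}/P_E^\star$ of a linear random code is at least $1$, and its mean tends to $1$. By Markov's inequality, all but a vanishing fraction of generator matrices give a code within a factor $1+o(1)$ of the best code.

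Let $P_E^{rand}$ be the average error probability of a code with independent uniform codewords. This ensemble has the same error exponent as the linear one, but the constants can differ.

\textbf{Corollary I.} If $q$ is a prime power and $r^-<r\le r_c$, then $P_E^{rand}/P_E^\star\to q/2$.

\textbf{Proof.} When $K+j$ symbols are received, the number $X$ of wrong codewords in the bin of the transmitted word is binomial with parameters $q^K-1$ and $q^{-K-j}$. The error probability is $\E[X/(1+X)]$. Since
\[
\frac X2-\frac{X(X-1)}2\le\frac X{1+X}\le\frac X2,
\]
it equals $\frac12q^{-j}(1-q^{-K})(1+O(q^{-j}))$ for $j\ge0$. Summing as in the proof of Theorem~I gives $P_E^{rand}\sim qT/2$.~$\blacksquare$

The last statement covers the rates and alphabets that part 1 of Theorem~I leaves out.

\textbf{Corollary II.} For every integer $q\ge2$ and every $r_c<r<1-\pi$,
\[
\liminf\frac{P_E^\star}{P_E^{M\!DS}}\ge1+\frac{q-1}{q(q-\omega)\Phi_0(\omega)}>1.
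\]
If $q$ is also a prime power, then
\[
\limsup\frac{P_E^{lin}}{P_E^\star}\le1+\frac{\omega+1}{q(q-1)}.
\]
For $q\ge13$ and $r^+<r<1-\pi$, the last bound is $1+O(q^{-2})$, uniformly in $r$ and $\pi$.

\textbf{Proof.} By~\eqref{eq:simple}, $F(L)=q(L-1)_+/(q-\omega)$ is a potential for every $1<\omega<q$. Proposition~I with $s=1$ gives
\[
\liminf\frac{P_E^\star}{P_K}\ge\Phi_0(\omega)+\frac{w}{q-\omega}\ge\frac{q-1}{\omega(q-\omega)}.
\]
This proves the first claim. Summing~\eqref{eq:lin} with the weights $\omega^j$ and letting $K\to\infty$ gives
\[
\Phi(\omega)\le\Phi_0(\omega)+\frac w{q-\omega}+\frac1{q(q-\omega)}+\frac1{q(\omega q^2-1)}.
\]
After division by $\frac{q-1}{\omega(q-\omega)}$, the last two terms are at most $\frac{\omega}{q(q-1)}$ and $\frac1{q(q-1)}$, respectively. The second claim now follows from~\eqref{eq:linup}. The third holds because $r>r^+$ implies $\omega<\omega_q<10.2$.~$\blacksquare$

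\section{Conclusion}
\label{sec:conc}
For a fixed prime power alphabet size, linear random codes attain the minimum error probability of the erasure channel up to a factor $1+o(1)$ when $r^-<r\le r_c$. If $q\ge13$, they also do so when $r_c<r\le r^+$. In these ranges, the polynomial gap of~\cite{FOK} and the constant gap of~\cite{AW} are closed, and optimality is extended below the critical rate. We have not determined the exact constant for $r>r^+$, or above the critical rate for $q<13$; Corollary~II gives bounds in those cases. Rates $r\le r^-$ are not covered, and the constants $13$ and $10^{-6}$ have not been optimized.

\end{document}
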